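\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathptmx}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\dbar}{\bar d}
\newcommand{\eps}{\varepsilon}

\title{Spikes against residuals of bounded degree:\\ sharp static and spectral detection boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

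\begin{document}
\maketitle

\begin{abstract}
We determine the amplitude at which an equal-magnitude spike on $k$ of $p$ coordinates can be told apart, with $T$ Gaussian observations, from a residual having at most $\dbar$ off-diagonal entries per row. The residual may change across $m$ frequency bands. Farn\`e (2026) computed the structural angle of such a spike, deduced a detection floor and conjectured the boundaries. For $\dbar$ proportional to $k$, $p\le k^{2-\eps}$ and $m$ polynomial in $k$, we find the boundary up to constants in the exact Toeplitz experiment, whether or not the direction is known. It exceeds the floor by a power of $k$. At $p=k$ and $\dbar=k-2$ it is $k\sqrt{m\log k/T}$. This confirms the static branching prediction there and identifies its logarithm, but the switching exponent is $1/2$ rather than $1/4$. The prediction for unknown directions also fails, and we correct it, up to logarithms, for all $p$ and $\dbar$. When the residual is fixed under the alternative, the conjectured orders hold with no logarithmic loss.
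\end{abstract}

\section{Introduction}

A rank-one perturbation of a covariance matrix is evidence of a latent variable only if sparse residual dependence cannot account for it. Detection theory for sparse principal components takes the residual to be the identity \citep{BR2013,CMW2015}, while low-rank-plus-sparse recovery imposes conditions that keep the two explanations apart \citep{CSPW2011}. \citet{Farne2026a} lets them approach each other and measures their separation by the \emph{margin}, the distance to the class $\cS_{\dbar}$ of matrices with at most $\dbar$ nonzero off-diagonal entries per row. By Theorem~4.7 of that paper, a spike $\theta vv^\top$ with $k$ loadings of equal magnitude has margin $\theta\kappa$ at a diagonal background, where
\[
\kappa^2=2\lceil kg/2\rceil/k^2,\qquad g=k-1-\dbar .
\]
Its Proposition~5.5 turns this angle into a floor: amplitudes of smaller order than $\sqrt{k/(gT)}$ are undetectable. Its Conjectures~6.1 and~6.2 predict the actual boundaries. For a known direction and $\dbar=k-2$ the prediction is $km^{1/4}/\sqrt T$, with $m=1$ for independent data. For an unknown direction and independent data it is
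\begin{equation}\label{eq:conj}
\max\Big\{\sqrt{k\log(ep/k)/T},\ \sqrt{k(\dbar+1)/(gT)}\Big\}.
\end{equation}
A later version \citep{Farne2026b} shows that a linear test attains the floor in the configuration with a single closest explanation, and leaves the rates with branching as conjectures.

We replace the floor by matching bounds. Put $h=\min\{p-1-\dbar,k\}$. For $\dbar\ge\eps k$, $p\le k^{2-\eps}$ and $m\le k^{1/\eps}$, the boundary in the local regime is
\begin{equation}\label{eq:main}
a^*=k\,\log\Big(\frac{ek}h\Big)\sqrt{\frac{h\,m}{g\,T\log k}} .
\end{equation}
When $p=k$ we have $h=g$, so the angle enters through $\log(e/\kappa)$, whereas the floor is proportional to $1/\kappa$. The difference from the conjectured orders comes from the residual under the \emph{alternative}, which can be used to imitate a null matrix. Once that residual is fixed, the conjectured orders are exact.

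The closest statistical results concern Gaussian vectors. \citet{CV2019} test the sparsity of a mean, and \citet{KG2024} estimate a location when fewer than half of the coordinates are shifted. Both find a gain of $1/\sqrt{\log}$ like that in \eqref{eq:main}. Here the residual may occupy all but one entry of each row, and the observed entries are dependent and non-Gaussian. \citet{NLL2019} test the maximum degree of a graphical model under a minimum edge strength rather than a margin. Our test adapts the Fourier counts of \citet{Jin2008} and \citet{CV2019}. Our main lower bound uses priors with equal moments \citep{LNS1999,CL2011}, with a gap in the support as in \citet{WY2019}.

\paragraph{Results and organisation.}
\begin{enumerate}[leftmargin=1.5em]
\item Section~\ref{sec:setting} specifies the experiments and collects exact facts on their Toeplitz covariances.
\item Section~\ref{sec:lower} proves a composite lower bound (Proposition~\ref{prop:lower}) and examines its localisation (Remark~\ref{rem:local}).
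\item Section~\ref{sec:sharp} proves the main result \eqref{eq:main} (Theorem~\ref{thm:main}), compares it with the conjectures (Example~\ref{ex:conj}) and corrects \eqref{eq:conj} for all $p$ and $\dbar$ (Theorem~\ref{thm:all}).
\item Section~\ref{sec:pinned} establishes the conjectured orders for a pinned residual (Theorem~\ref{thm:pinned}).
\end{enumerate}

\paragraph{Notation.}
The Frobenius, operator and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\langle A,B\rangle=\tr(AB)$ for Hermitian matrices. We identify $\mathbb C$ with $\mathbb R^2$. The numbers $\alpha\in(0,1)$, $\eps\in(0,1/2]$ and $0<c_*<1<C_*$ are arbitrary and fixed. Positive constants $c,C$, and the threshold meant by ``$k$ large'', depend only on them. The symbol $o(1)$ refers to $k\to\infty$.

\section{The separated experiments}\label{sec:setting}

Let $p\ge k$, $0\le\dbar\le k-2$ and $T_0=T/m\ge1$, so that $1\le g\le h\le k$. A \emph{symbol} is a list $F=(F_1,\dots,F_m)$ of Hermitian $p\times p$ matrices, with norm $\|F\|^2=m^{-1}\sum_b\|F_b\|_F^2$. Put $B_b=[(b-1)\pi/m,b\pi/m)$, $B_{-b}=-B_b$ and $F_{-b}=\overline{F_b}$. We observe $z=(z_1,\dots,z_T)\sim N(0,\Gamma(F))$, where
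\[
\Gamma(F)=\sum_{1\le|b|\le m}P_b\otimes F_b,\qquad (P_b)_{st}=\frac1{2\pi}\int_{B_b}e^{\mathrm i(s-t)\omega}\,d\omega .
\]
This is the exact law of a real stationary Gaussian process whose spectrum is constant on each band. A real matrix $\Sigma$ stands for the constant symbol, and $\Gamma(\Sigma)=I\otimes\Sigma$. The \emph{static} experiment is the submodel with $m=1$ and $F$ real. Our lower bounds use only real symbols, so every statement for $m=1$ covers the static experiment.

Let $\cV$ be the set of unit vectors with $k$ entries equal to $\pm k^{-1/2}$, and let $K$ be the support of $v\in\cV$. Allow Hermitian matrices in $\cS_{\dbar}$ and define the margin by $\Delta(F)^2=m^{-1}\sum_bd_F(F_b,\cS_{\dbar})^2$. With $\cU=\{F:\max_b\|F_b-I\|_2\le1/2\}$ and $0<a\le1/8$, the hypotheses of \citet[Section~6]{Farne2026a} at the empty background $I$ read
\begin{align*}
\cH_0&=\{F\in\cU:\ F_b\in\cS_{\dbar}\text{ for all }b\},\\
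\cH_1(a)&=\{F\in\cU:\ F_b=S_b+\theta vv^\top,\ S_b\in\cS_{\dbar},\ a\le\theta\le2a,\ c_*\theta\kappa\le\Delta(F)\le C_*\theta\kappa\}.
\end{align*}
The direction $v$ is either known or ranges over $\cV$. Changing signs of coordinates, we take a known direction to be nonnegative. Under $\cH_1(a)$, both $S_b$ and the nearest points of $\cS_{\dbar}$ lie within $\theta\le1/4$ of $F_b$. Requiring positive definite residuals would therefore change nothing.

\begin{definition}
Let $R(a)=\inf_\psi\{\sup_{\cH_0}E\psi+\sup_{\cH_1(a)}E(1-\psi)\}$. We call $a_0$ \emph{the boundary} if, for $0<a\le1/8$, we have $R(a)\ge1-\alpha$ when $a\le ca_0$ and $R(a)\le\alpha$ when $a\ge Ca_0$.
\end{definition}

For a Hermitian $Y$ let $n_i(u)=\#\{j\ne i:|Y_{ij}|>u\}$. The sum of the squared off-diagonal moduli in row $i$, omitting the $\dbar$ largest, is
\begin{equation}\label{eq:tail}
t_i(Y)=\int_0^\infty2u\,[n_i(u)-\dbar]_+\,du .
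\end{equation}

\begin{lemma}\label{lem:row}
We have $\sum_it_i(Y)\le d_F(Y,\cS_{\dbar})^2\le2\sum_it_i(Y)$. If $F\in\cH_1(a)$, each row of each $F_b$ has at most $\dbar+h$ nonzero off-diagonal entries, and $t_i(F_b)\ge c_*^2a^2g/(2k^2)$ for some $b,i$.
\end{lemma}

\begin{proof}
The lower bound holds row by row. For the upper bound, keep the diagonal and those pairs that are among the $\dbar$ largest in both of their rows. Under $\cH_1(a)$ a row has at most $\min\{p-1,\dbar+k\}$ nonzero off-diagonal entries, and $t_i=0$ outside $K$. The last claim follows by averaging, since $\Delta(F)^2\ge c_*^2a^2g/k$.
\end{proof}

\begin{lemma}\label{lem:toep}
The $2m\times2m$ matrix $w_{bb'}=2\tr(P_bP_{b'})/T_0$ is symmetric and stochastic, with $1-w_{bb}\le C\log(eT_0)/T_0$. For symbols $H,H'$,
\begin{equation}\label{eq:inner}
\langle\Gamma(H),\Gamma(H')\rangle=T_0\sum_{b=1}^m\sum_{1\le|b'|\le m}w_{bb'}\langle H_b,H'_{b'}\rangle .
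\end{equation}
Moreover $\|\Gamma(H)\|_2\le\max_b\|H_b\|_2$, $\Gamma(H)^2\preceq\Gamma(H^2)$ and $\|\Gamma(H)\|_F^2\le T\|H\|^2$. If $T_0\ge C$, then $\|\Gamma(H)\|_F^2\ge T\|H\|^2/2$.
\end{lemma}

\begin{proof}
The $P_b$ are positive semidefinite, have trace $T_0/2$ and sum to $I$. Hence $w$ is stochastic, and \eqref{eq:inner} follows by conjugate symmetry. The quantity $4\pi^2\tr\{P_b(I-P_b)\}$ is the integral of $\sin^2\{T(\omega-\omega')/2\}/\sin^2\{(\omega-\omega')/2\}$ over $B_b\times B_b^c$. It is at most
\[
C\int_0^\pi\min\{u,\pi/m\}\min\{T^2,u^{-2}\}\,du\le C\log(eT_0).
\]
The eigenvalues of $w$ lie in $[2\min_bw_{bb}-1,1]$, which gives both Frobenius bounds. The other two inequalities hold because $\Gamma(H)$ is a compression of the operator of multiplication by $H$.
\end{proof}

Define the random symbol $\widehat F$ by requiring $T_0\sum_{b=1}^m\langle\widehat F_b,H_b\rangle=z^\top\Gamma(H)z$ for all $H$. It is the periodogram averaged over each band. Put $X=\sqrt{T_0}\,\widehat F$ and $\Theta=\sqrt{T_0}\,F$. By Lemma~\ref{lem:toep}, for each Hermitian matrix $Y$ and each band $b$,
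\begin{equation}\label{eq:quad}
\langle Y,X_b\rangle=z^\top Az\quad\text{with}\quad\|A\|_F\le\|Y\|_F,\quad\|A\|_2\le\|Y\|_2/\sqrt{T_0}.
\end{equation}
For $F\in\cU$ the Hanson--Wright inequality \citep{RV2013} states that
\begin{equation}\label{eq:hw}
P\big\{|z^\top Az-Ez^\top Az|>C(\|A\|_F\sqrt u+\|A\|_2u)\big\}\le2e^{-u},\qquad u>0 .
\end{equation}

\begin{lemma}\label{lem:est}
Let $F\in\cU$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\|EX_b-\Theta_b\|_2\le C\log(eT_0)/\sqrt{T_0}$.
\item If $T_0\ge\log(pm)$, then $\max_b\|X_b-\Theta_b\|_\infty\le\eta:=C\sqrt{\log(pm)}$ with probability at least $1-1/p$.
\item If $p\le T_0$, $2\le u\le T_0$ and $\Psi$ is smooth and $1$-Lipschitz for $\|\cdot\|_F$, then $\|\Psi(X_b)-E\Psi(X_b)\|_{L^u}\le C\sqrt u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:inner}, $E\widehat F_b=\sum_{b'}w_{bb'}F_{b'}$. (ii) Combine (i), \eqref{eq:quad}, \eqref{eq:hw} and a union bound. (iii) Let $H$ equal $\nabla\Psi(X_b)$ on band $b$ and zero on the others. The gradient of $\Psi(X_b)$ in $z$ is $2\Gamma(H)z/\sqrt{T_0}$. Its squared length is at most $4z^\top\Gamma(H^2)z/T_0\le4\|\widehat F_b\|_2$. Applying \eqref{eq:hw} on a $1/4$-net of the complex unit sphere gives $\|\widehat F_b\|_2\le C\{1+(p+t)/T_0\}$ with probability at least $1-e^{-t}$. So the gradient is bounded in $L^u$. Conclude with the inequality $\|G-EG\|_{L^u}\le C\sqrt u\,\|\nabla G\|_{L^u}$ for functions of a standard Gaussian vector \citep{Pisier1986}, using $\Gamma(F)\preceq2I$.
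\end{proof}

\section{A composite lower bound}\label{sec:lower}

Under the null the rows of $K$ must contain enough zeros. Under the alternative we shall keep the same entries away from zero. The first lemma reconciles these requirements up to $N$ moments, and the second shows that the data reveal little beyond those moments.

\begin{lemma}\label{lem:prior}
Let $N\ge1$ be an integer, $\mu>0$, $0<\beta\le4N$ and $M=8N\mu/\beta$. There are probability measures $\nu_0$ on $[-M,M]$ and $\nu_1$ on $D=\{x:\mu\le|x|\le M\}$ with the same first $N$ moments, such that $\nu_0\{0\}\ge e^{-\beta}$ and $\nu_1\{\mu\}\ge e^{-\beta}$.
\end{lemma}

\begin{proof}
Put $t=N\mu/M=\beta/8$ and note that $\mu\le M/2$. Let $Q$ be a real polynomial of degree at most $N$ with $|Q|\le1$ on $D$. We claim that $|Q(0)-Q(\mu)|\le e^{\beta}-1$.

Suppose $t\le1/4$ and write $\|Q\|$ for the maximum of $|Q|$ on $[-M,M]$. Bernstein's inequality gives $|Q'|\le2N\|Q\|/M$ on $[-\mu,\mu]$. Hence $\|Q\|\le1+2t\|Q\|$, so $\|Q\|\le2$ and $|Q(0)-Q(\mu)|\le4t$. Suppose $t>1/4$. The even part of $Q$ is a polynomial in $x^2$ of degree at most $N/2$, bounded by $1$ on $[\mu^2,M^2]$. The extremal property of Chebyshev polynomials gives $|Q(0)|\le\{(M+\mu)/(M-\mu)\}^{N/2}\le e^{2t}$. Since $e^{2t}+1\le e^{8t}-1$, the claim follows.

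By the Hahn--Banach and Riesz theorems, $Q(0)-Q(\mu)=\int Q\,d\sigma$ for all polynomials of degree at most $N$, where $\sigma$ is a signed measure on $D$ of total variation at most $e^\beta-1$. Taking $Q=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass. Normalise $\delta_0+\sigma_-$ and $\delta_\mu+\sigma_+$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $\Gamma_0\succeq I/2$, and let $G$ be symmetric with $\|G\|_2\le1$ and $\|G\|_F^2\le2T_0$. Suppose $N\le T_0$ and $\gamma:=8M\sqrt{T_0/N}\le1$. If $\nu_0,\nu_1$ on $[-M,M]$ share their first $N$ moments, the power $\Phi(x)$ of any test under $N(0,\Gamma_0+xG)$ satisfies $|\int\Phi\,d\nu_0-\int\Phi\,d\nu_1|\le2\gamma^N$.
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_l$ of $\Gamma_0^{-1/2}G\Gamma_0^{-1/2}$ satisfy $|\lambda_l|\le2$ and $\sum_l\lambda_l^2\le8T_0$. In suitable coordinates the density is
\[
p_x(y)=\prod_l(2\pi s_l)^{-1/2}\exp\{-y_l^2/(2s_l)\},\qquad s_l=1+x\lambda_l .
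\]
This expression extends $\Phi$ holomorphically to $|x|<1/2$. For complex $|x|\le1/4$ we have $\operatorname{Re}s_l\ge1/2$, and
\[
|\Phi(x)|\le\int|p_x|=\prod_l\Big\{1+\Big(\frac{\operatorname{Im}s_l}{\operatorname{Re}s_l}\Big)^2\Big\}^{1/4}\le e^{8T_0|x|^2}.
\]
Use Cauchy's estimates at radius $r=\frac14\sqrt{N/T_0}$, for which $M/r=\gamma/2$. On $[-M,M]$, $\Phi$ differs from its Taylor polynomial of degree $N$ by at most $e^{N/2}(\gamma/2)^N\le\gamma^N$. That polynomial has the same integral under both measures.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $k$ be large, $\dbar\ge k^\eps$, $m\le k^{1/\eps}$ and $T_0\ge\log k$. Put $\ell=\log\{1+(\dbar+1)/h\}$. Even for a known direction, $R(a)\ge1-\alpha$ whenever
\[
a\le c\,\min\Big\{k\ell\sqrt{\frac h{gT_0\log k}},\ \frac1{\log k}\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{The priors.} In each band start from $I+avv^\top$. We choose a set $K_1\subseteq K$ of size $k_1$ and an integer $s$, and define $\mu$ by $k_1s\mu^2=a^2g/k$.
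\begin{enumerate}[label=(\Alph*),leftmargin=2em]
\item If $h<32g$, take $K_1=K$ and $s=g$. Then $\mu=a/k$.
\item If $h\ge32g$, take $k_1=\lfloor k/2\rfloor$ and $s=g+\lfloor h/8\rfloor$. Since $p-k\ge h-g$, there is a set $K'$ of $\lfloor h/8\rfloor$ coordinates outside $K$. Set the entries between $K_1$ and $K'$ to $\mu$, and the off-diagonal entries inside $K\setminus K_1$ to $0$.
\end{enumerate}
In case (B), $s\ge5g$ and $k_1/s\ge3k/h$. In both cases, therefore,
\[
\mu\le a/k,\qquad\mu\le C(a/k)\sqrt{g/h},\qquad\log(k_1/s)\ge\ell .
\]
Apply Lemma~\ref{lem:prior} with $N=\lfloor(\eps/8)\log k\rfloor$ and $\beta=\min\{\frac12\log(k_1/s),4N\}$. As $\ell\le\log k$, we have $\beta\ge c\ell$. Under prior $j\in\{0,1\}$, the entries on the pairs inside $K_1$ are drawn from $\nu_j$, independently over pairs and bands.

\emph{Spectral bounds.} Suppose each random entry is drawn from either of the two laws. It falls outside $\{0,\mu\}$ with probability at most $\beta$, and $\beta k\ge c(\dbar+1)\ge ck^\eps$. By Chernoff's bound, outside an event of probability $mke^{-ck^\eps}$ no row has more than $2\beta k$ such entries. All absolute row sums of all $F_b-I$ are then at most
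\begin{equation}\label{eq:rows}
2a+2\beta kM\le Ca\log k\le1/2 ,
\end{equation}
so that $F\in\cU$.

\emph{Membership of the hypotheses.} Put $q=\sqrt{s/k_1}\le e^{-\beta}$. In each band, the pairs of $K_1$ with value $0$ under prior $0$, or with value $\mu$ under prior $1$, contain an Erd\H os--R\'enyi graph of density $q$. Its degrees have mean $s+k_1q(1-q)-q$ and variance at most $k_1q(1-q)$. Also
\[
k_1q(1-q)\ge\min\{\sqrt{k_1}/2,\ (k_1-s)/4\}\ge ck^\eps .
\]
By Bernstein's tail bound, with probability $1-o(1)$ all degrees in all bands are at least $s$ and equal to $(1+o(1))k_1q$.

If no random entry vanishes, the rows of $K_1$ have degree $\dbar+s$. All other rows have degree at most $\dbar$. Thus prior $0$ gives $F\in\cH_0$ with probability $1-o(1)$.

Under prior $1$, $F_b-avv^\top\in\cS_{\dbar}$. In case (A) this is because each row of $K$ has at least $g$ off-diagonal entries equal to $a/k$. In case (B) the degrees are at most $\lceil k/2\rceil+k/8\le\dbar$. All nonzero off-diagonal entries of $F_b$ have modulus at least $\mu$, so Lemma~\ref{lem:row} gives $\Delta(F)^2\ge k_1s\mu^2$.

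For the reverse inequality, use Vizing's theorem to split the random graph into matchings, one more than its maximum degree. The $s$ largest contain $e_0\ge(1-o(1))k_1s/2$ edges. Add further edges of the graph until every degree is at least $s$. The result has at most $k_1s-e_0$ edges, and deleting them from $F_b$ gives a point of $\cS_{\dbar}$. Hence $\Delta(F)^2=(1+o(1))k_1s\mu^2=(1+o(1))a^2\kappa^2$, and $F\in\cH_1(a)$ with probability $1-o(1)$.

\emph{Comparison.} Fix a test, and define its power to be $0$ when $\Gamma(F)$ is not positive definite. Pass from prior $0$ to prior $1$ by changing the law of one entry at a time, in at most $mk^2$ steps. At each step condition on the other entries. Outside an event of probability $mke^{-ck^\eps}$, the bound \eqref{eq:rows} holds with the current entry set to zero. Lemma~\ref{lem:swap} then applies, by Lemma~\ref{lem:toep}, with
\[
\gamma=\frac{64\mu\sqrt{NT_0}}\beta\le\frac{Ca}{k\ell}\sqrt{\frac{gT_0\log k}h}.
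\]
Choose the constant in the statement so small that $\gamma^N\le k^{-3-1/\eps}$. The two average powers then differ by $o(1)$, and $R(a)\ge1-o(1)$.
\end{proof}

\begin{remark}[localisation]\label{rem:local}
By \eqref{eq:rows}, an operator-norm neighbourhood of $I$ of radius $Ca\log k$ always suffices. If $h\le k^{1-\eps}$, then $\beta=4N$ and $M=2\mu\le2a/k$. Summing entries gives
\[
\|F_b-I\|_\infty\le2a/k,\qquad\|F_b-I\|_2\le\|F_b-I\|_F\le2a .
\]
These are the norms of the spike $2avv^\top$ itself. In that case the lower bound survives restriction to any ball about $I$, in any of the three norms, that contains the signals $I+\theta vv^\top$ with $\theta\le2a$.
\end{remark}

\section{The sharp boundary}\label{sec:sharp}

To match the lower bound we must count entries lying below the noise level. Smoothed counts can be estimated by deconvolution.

\begin{lemma}\label{lem:count}
Let $k$ be large, $p\le k^2\le T_0$ and $m\le k^{1/\eps}$. Let $B=c_0\sqrt{\log k}$ for a small enough constant $c_0$. Let $\lambda$ be a symmetric probability measure on $[-B,B]^2$ and $f(x)=1-\int e^{\mathrm i\langle\xi,x\rangle}\lambda(d\xi)$. There are statistics $\widehat n_{b,i}$ such that, for every $F\in\cU$, with probability at least $1-2/p$,
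\[
\max_{b,i}\Big|\widehat n_{b,i}-\sum_{j\ne i}f(\Theta_{b,ij})\Big|\le k^{\eps/8}\sqrt p .
\]
\end{lemma}

\begin{proof}
For a symmetric $2\times2$ matrix $V$ put $f_V(x)=1-\int e^{\mathrm i\langle\xi,x\rangle+\xi^\top V\xi/2}\lambda(d\xi)$. The covariance $V_{b,ij}$ of $X_{b,ij}\in\mathbb R^2$ has entries $2\tr\{A\Gamma(F)A'\Gamma(F)\}$, with $A,A'$ as in \eqref{eq:quad}, and is bounded. Let $\widehat V_{b,ij}$ be the same expression evaluated at $\widehat F$, and set
\[
\widehat n_{b,i}=\sum_{j\ne i}f_{\widehat V_{b,ij}}(X_{b,ij}).
\]
There are three sources of error.

First, $V_{b,ij}$ involves only the $\{i,j\}$-submatrices of $F$. On the event of Lemma~\ref{lem:est}(ii), Lemma~\ref{lem:toep} therefore gives $\|\widehat V_{b,ij}-V_{b,ij}\|_2\le C\eta/k$. Replacing $\widehat V$ by $V$ changes each term by at most $e^{CB^2}\eta/k$.

Second, by \eqref{eq:quad}, $\langle\xi,X_{b,ij}-EX_{b,ij}\rangle$ is distributed as $\sum_l\lambda_l(y_l^2-1)$, with independent standard normal $y_l$ and $\sum_l|\lambda_l|^3\le C|\xi|^3/k$. Comparing factor by factor, its characteristic function at $1$ is within $C|\xi|^3/k$ of $e^{-\xi^\top V_{b,ij}\xi/2}$. With Lemma~\ref{lem:est}(i), this yields
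\[
|Ef_{V_{b,ij}}(X_{b,ij})-f(\Theta_{b,ij})|\le e^{CB^2}(\log k)/k .
\]

Third, $\sum_{j\ne i}f_{V_{b,ij}}(X_{b,ij})$ is an $e^{CB^2}\sqrt p$-Lipschitz function of $X_b$. Apply Lemma~\ref{lem:est}(iii) with $u=3\log(pm)$ and Markov's inequality. With probability at least $1-1/p$, all these sums lie within $e^{CB^2}\sqrt{p\log k}$ of their means.

Since $p/k\le\sqrt p$, the total error is at most $e^{CB^2}\sqrt p\log k$. Take $c_0$ small.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k$ be large, $\eps k\le\dbar\le k-2$, $k\le p\le k^{2-\eps}$ and $1\le m\le k^{1/\eps}$. Put
\[
a^*=k\,\log\Big(\frac{ek}h\Big)\sqrt{\frac{h\,m}{g\,T\log k}},
\]
and suppose $T$ is large enough that $a^*\log k\le1$. Then $a^*$ is the boundary, both for a known and for an unknown direction. It is attained by a test that depends on neither $v$ nor $a$.
\end{theorem}

\begin{proof}
Since $\ell\ge\log(1+\eps k/h)\ge(\eps/2)\log(ek/h)$, Proposition~\ref{prop:lower} gives the lower bound.

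For the upper bound note that $T_0\ge k^2$. We construct a test of level $o(1)$ such that under $\cH_1(a)$, outside an event of probability $o(1)$, acceptance implies
\begin{equation}\label{eq:goal}
\max_{b,i}t_i(\Theta_b)\le Ch\log^2(ek/h)/\log k .
\end{equation}
By Lemma~\ref{lem:row} the left side is at least $c_*^2T_0a^2g/(2k^2)$. So \eqref{eq:goal} forces $a\le Ca^*$, as required.

The \emph{threshold test} rejects if some row of some $X_b$ has more than $\dbar$ off-diagonal entries of modulus above $\eta$. On the event of Lemma~\ref{lem:est}(ii) it accepts under the null. On that event acceptance also implies $n_i(2\eta)\le\dbar$ for every row of every $\Theta_b$. Under the alternative, Lemma~\ref{lem:row} then gives
\begin{equation}\label{eq:thr}
t_i(\Theta_b)\le4h\eta^2 .
\end{equation}
If $h\le k^{3/4}$, this is \eqref{eq:goal}.

Suppose $h>k^{3/4}$. Either $h=k$ or $p<2k$, and in both cases $\sqrt p\le2hk^{-\eps/2}$. The error in Lemma~\ref{lem:count} is therefore at most $\zeta=hk^{-\eps/4}$. Put $r=\lceil\log(ek/h)\rceil+1$, $\tau=2r/B$ and
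\[
f(x)=1-\varphi(\operatorname{Re}x)\,\varphi(\operatorname{Im}x),\qquad\varphi(y)=\Big(\frac{\sin(y/\tau)}{y/\tau}\Big)^{2r}.
\]
Here $\varphi$ is the characteristic function of a sum of $2r$ independent uniform variables on $[-1/\tau,1/\tau]$, so the lemma applies. Reject if the threshold test rejects or if some $\widehat n_{b,i}$ exceeds $\dbar+\zeta$. Since $f(0)=0$ and $0\le f\le1$, the level is $o(1)$.

Under the alternative, on the events of Lemmas~\ref{lem:est}(ii) and~\ref{lem:count}, acceptance gives $\sum_{j\ne i}f(\Theta_{b,ij})\le\dbar+2\zeta$. We have $f(x)\ge1-(\sqrt2\tau/u)^{2r}$ for $|x|>u$, and $n_i(u)\le\dbar+h\le2k$. Hence
\[
n_i(u)-\dbar\le\min\big\{h,\ 2\zeta+2k(\sqrt2\tau/u)^{2r}\big\},
\]
and the left side is nonpositive for $u\ge2\eta$. Splitting \eqref{eq:tail} at $4\tau$,
\[
t_i(\Theta_b)\le16h\tau^2+8\zeta\eta^2+32k\,8^{-r}\tau^2\le48h\tau^2+Chk^{-\eps/4}\log k .
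\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{example}[the conjectured benchmarks]\label{ex:conj}
The table gives orders of magnitude multiplied by $\sqrt T$. The direction is known except in the last line, and $m=1$ except in the second.
\[
\begin{array}{l|c|c}
\text{experiment}&\text{conjectured}&\text{Theorem~\ref{thm:main}}\\ \hline
\dbar=k-2,\ p=k&k&k\sqrt{\log k}\\
\dbar=k-2,\ p=k,\ m\text{ bands}&km^{1/4}&k\sqrt{m\log k}\\
\dbar=k-2,\ p=k+\lfloor\sqrt k\rfloor&k&k^{5/4}\sqrt{\log k}\\
\dbar=k-2,\ p=2k&k&k^{3/2}/\sqrt{\log k}\\
g=\lfloor\sqrt k\rfloor,\ p=k&k^{3/4}&k\sqrt{\log k}
\end{array}
\]
The conjectures allow logarithmic factors, so the first line confirms the prediction. The others differ from it by a power of $k$ or $m$. The conjectures also leave the localisation unspecified. By Remark~\ref{rem:local}, the discrepancies in lines two, three and five persist in every Frobenius, operator or entrywise ball about $I$ that contains the signals.
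\end{example}

For arbitrary $p$ and $\dbar$ we obtain the replacement for \eqref{eq:conj} up to logarithms. Put
\[
a_1=\sqrt{k\log(ep/k)/T},\qquad a_2=(\dbar+1)\sqrt{h/(gT)} .
\]
We use the following Gaussian integral, in which $p_\Sigma$ is the $N(0,\Sigma)$ density and $\|A\|_2,\|A'\|_2<1$:
\begin{equation}\label{eq:chi}
\int p_{I+A}\,p_{I+A'}/p_I=\det(I-AA')^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:all}
Consider the static experiment with unknown direction. Let $k$ be large, $p\ge k$, $0\le\dbar\le k-2$ and $a_2\sqrt{\log k}\le1$. Then $R(a)\ge1-\alpha$ for $a\le c\max\{a_1,a_2/\sqrt{\log k}\}$, and $R(a)\le\alpha$ for $a\ge C\max\{a_1,a_2\sqrt{\log p}\}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The term $a_1$ is due to \citet{CMW2015}; here is a short argument. Compare $I$ with $I+avv^\top$, where $v$ is uniform on $\cV$. By \eqref{eq:chi}, $1+\chi^2\le E\exp(Ta^2\langle v,v'\rangle^2)$ for an independent copy $v'$. The overlap of the two supports is hypergeometric, and is dominated in convex order by a binomial variable. So
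\[
Ee^{yk\langle v,v'\rangle}\le\{1+(k/p)(\cosh y-1)\}^k\le\exp\{2ky^2/\log(ep/k)\},
\]
the last step being checked separately for $|y|$ above and below $\frac12\log(ep/k)$. Integrating over a Gaussian $y$ gives $1+\chi^2\le(1-8a^2/a_1^2)^{-1/2}$, which is close to $1$ for $a\le ca_1$. If $\dbar<\sqrt k$, then $a_2\le3a_1$ and we are done. Otherwise apply Proposition~\ref{prop:lower} with $\eps=1/2$, noting that $k\ell\ge(\dbar+1)/2$.

\emph{Upper bound.} From $Ca_1\le a\le1/8$ we get $T\ge k\log(ep/k)\ge\log p$. If $2\dbar+1\ge k$, the threshold test suffices, by \eqref{eq:thr} and Lemma~\ref{lem:row}. Otherwise let $\widehat\Sigma$ be the sample covariance and $\eta'=C\sqrt{\log p/T}$. Accept if some real $\Sigma'\in\cS_{\dbar}$ satisfies
\[
\|\widehat\Sigma-\Sigma'\|_\infty\le\eta',\qquad\max_{u\in\cV}|u^\top(\widehat\Sigma-\Sigma')u|\le Ca_1 .
\]
By \eqref{eq:hw}, the true covariance $\Sigma$ meets both conditions with probability $1-o(1)$. This controls the level. Suppose that it meets them, that $\Sigma=S+\theta vv^\top$, and that the test accepts. Each row of $S-\Sigma'$ has at most $2\dbar+1<k$ nonzero entries, so $\theta/k\le\|\Sigma-\Sigma'\|_\infty\le2\eta'$. Thus $\|S-\Sigma'\|_\infty\le4\eta'$ and $\|S-\Sigma'\|_2\le4(2\dbar+1)\eta'$. Evaluating $\Sigma-\Sigma'$ at $v$ gives $\theta\le Ca_1+4(2\dbar+1)\eta'$, which contradicts the assumption on $a$.
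\end{proof}

\section{Alternatives with a pinned residual}\label{sec:pinned}

Keep the composite null $\cH_0$, but restrict the alternative to the constant symbols $I+\theta vv^\top$ with $a\le\theta\le2a$. Their margin is exactly $\theta\kappa$. We call this the \emph{pinned} experiment. Its test uses a Toeplitz counterpart of the quadratic statistic studied by \citet{CM2013}.

\begin{lemma}\label{lem:U}
Let $p=k$, $T\ge Ckm$, and let $\Sigma'$ be real with $I\preceq\Sigma'\preceq2I$. There is a statistic $U$ such that, for every $F\in\cU$,
\[
cT\|F-\Sigma'\|^2\le EU\le CT\|F-\Sigma'\|^2,\qquad\operatorname{Var}U\le C\big(k^2m+T\|F-\Sigma'\|^2\big).
\]
\end{lemma}

\begin{proof}
Whitening changes the norms by bounded factors, so assume $\Sigma'=I$ and $\Gamma(F)\preceq2I$. Let $H_e$, $e\le k^2m$, be the symbols that equal an element of an orthonormal basis of Hermitian matrices on one band and vanish on the others. Put $A_e=\Gamma(H_e)/\sqrt{T_0}$. By Lemma~\ref{lem:toep}, their Gram matrix has spectrum in $[1/2,1]$, and $\sum_eA_e^2\preceq\Gamma(\sum_eH_e^2)/T_0=(k/T_0)I$. The matrix $W=\Gamma(F)-I$ lies in their span. These facts and the Cauchy--Schwarz inequality give
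\begin{equation}\label{eq:frame}
\tfrac12\|W\|_F^2\le\sum_e\langle A_e,W\rangle^2\le\|W\|_F^2,\qquad\Big\|\sum_eA_eWA_e\Big\|_F\le\frac k{T_0}\|W\|_F .
\end{equation}
Define
\[
U=\sum_e\big\{(z^\top A_ez-\tr A_e)^2-4z^\top A_e^2z+2\tr A_e^2\big\}.
\]
Then $EU=\sum_e\{\langle A_e,W\rangle^2+2\tr(A_eWA_eW)\}$. By \eqref{eq:frame} this is of order $\|W\|_F^2\asymp T\|F-I\|^2$.

The Hermite expansion of $U-EU$ under $N(0,\Gamma(F))$ has components of degrees four and two only. The first has variance at most $C\|\sum_eA_e\otimes A_e\|_F^2=C\sum_{e,e'}\langle A_e,A_{e'}\rangle^2\le Ck^2m$. The second is the centred quadratic form with matrix
\[
\tfrac12E\nabla^2U=\sum_e\{2\langle A_e,W\rangle A_e+4A_eWA_e\},
\]
and has variance at most $C\|W\|_F^2$ by \eqref{eq:frame}.
\end{proof}

The lower bound below uses the overlap of random matchings, as in \citet{ABDL2010}. The mean is compensated, as the edge count is in \citet{AALRS2026}.

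\begin{theorem}\label{thm:pinned}
In the pinned experiment let $p\ge k$ and $T\ge Ckgm$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let the direction be known. If $g\le k/12$, or if $g=1$ and $k\ge4$ is even, the boundary is $a^\circ=km^{1/4}/\sqrt{gT}$ for every $m\ge1$.
\item In the static experiment with unknown direction, the boundary is \eqref{eq:conj} for every $0\le\dbar\le k-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound in (i).} We need $L\le Cg^2$ edge-disjoint complete bipartite graphs in $K$, called blocks. Their sides must have a common size $n\ge2$, and each vertex must lie in between $g$ and $Cg$ blocks. If $g=1$ and $k$ is even, one block suffices. Otherwise put $n=\lfloor k/(6g)\rfloor$ and split $K$ into three nearly equal parts, ordered cyclically. Cover each part by disjoint $n$-subsets and one further $n$-subset. Fix $2g$ disjoint $n$-subsets of the next part. Join each of the disjoint sets to the first $g$ of these, and the further set to the other $g$.

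Let $\mu=a/k$. For each band and block draw an independent uniform permutation matrix $\Pi$. Let the symmetric matrix $H_b$ equal $-\frac n{n-1}\mu(\Pi-\mathbf 1\mathbf 1^\top/n)$ on that block, and zero outside the blocks. In $I+avv^\top+H_b$, each row of $K$ has at least $g$ zeros inside $K$. Since $\|H_b\|_2\le a$, this symbol lies in $\cH_0$. Also
\[
H_bv=0,\qquad\|H_b\|_2\le Cg\mu,\qquad\|H_b\|_F^2\le Ckg\mu^2 .
\]
Whitening by $I+avv^\top$ thus leaves $H$ unchanged. Let $A=\Gamma(H)$, and let $A'=\Gamma(H')$ be an independent copy. By \eqref{eq:chi} and the series for $\log\det$, the divergence of the mixture from the alternative $I+avv^\top$ satisfies
\[
1+\chi^2\le E\exp\big\{\tfrac12\langle A,A'\rangle+\|AA'\|_F^2\big\}.
\]
Put $\lambda=(\frac n{n-1})^2T_0\mu^2$, which is at most $1$ for $a\le ca^\circ$. Since $T\ge kgm$, we have $\|AA'\|_F^2\le CTkg^3\mu^4\le Cmg^2\lambda^2$.

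Condition on $H'$. For each $b,b'$, the variable $\frac12T_0\langle H_b,H'_{b'}\rangle$ is distributed as $\lambda\sum_{l\le L}(Y_l-1)$, where the $Y_l$ count the fixed points of independent uniform permutations. They satisfy
\[
Ee^{\lambda(Y_l-1)}=e^{-\lambda}\sum_{j=0}^n(e^\lambda-1)^j/j!\le e^{\lambda^2}.
\]
The $m$ outer terms in \eqref{eq:inner} are conditionally independent, and each is a convex combination over $b'$. Jensen's inequality therefore gives $E\exp\{\frac12\langle A,A'\rangle\}\le e^{mL\lambda^2}$. Altogether,
\[
1+\chi^2\le\exp(Cmg^2\lambda^2)\le\exp\{C(a/a^\circ)^4\}.
\]

\emph{Upper bound in (i).} Discard the coordinates outside $K$. Put $\delta=a\sqrt{g/k}$, so that $T\delta^2=(a/a^\circ)^2k\sqrt m$. By Lemma~\ref{lem:U} and Chebyshev's inequality, there is a constant $c_1$ such that thresholding $U$ distinguishes $\|F-\Sigma'\|\le c_1\delta$ from $\|F-\Sigma'\|\ge\delta$. The error probabilities tend to zero as $a/a^\circ\to\infty$.

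The statistic $\widehat\theta=T^{-1}\sum_t(v^\top z_t)^2-1$ has variance at most $C/T$. It is thus within $c_1\delta/8$ of its mean with probability tending to one. Let $\theta'$ be its nearest point in a regular grid of $[a,2a]$ with mesh between $c_1\delta/8$ and $c_1\delta/4$. On that event $\theta'$ lies in a deterministic set of at most four values, over which we take a union bound. Reject $\cH_0$ if the test at $\Sigma'=I+\theta'vv^\top$ reports a small distance.

Under $\cH_0$ each row has at least $g$ zeros, so $\|F-\Sigma'\|\ge\delta$ at every grid point, and the level is small. Conversely, suppose that
\begin{equation}\label{eq:tol}
\|F-I-\theta vv^\top\|\le c_1\delta/4\quad\text{for some }\theta\in[a,2a].
\end{equation}
Then $|\theta'-\theta|\le c_1\delta/2$ on the above event, so $\|F-\Sigma'\|\le c_1\delta$ and the test rejects with high probability.

\emph{Part (ii).} The proof of the lower bound $a_1$ in Theorem~\ref{thm:all} used pinned alternatives and holds for every $k$. The second term of \eqref{eq:conj} is at most $a^\circ$, so (i) covers it when $g\le k/12$. Otherwise it is at most $\sqrt{12}\,a_1$.

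For the upper bound let $a$ be at least $\Lambda$ times \eqref{eq:conj}, with $\Lambda$ large. Since $k/g=1+(\dbar+1)/g$,
\[
a\ge\Lambda a^\circ/\sqrt2,\qquad Ta^2/k\ge\tfrac12\Lambda^2\log(ep/g).
\]
Split the sample into three nearly equal parts, with sample covariances $\widehat\Sigma_1,\widehat\Sigma_2,\widehat\Sigma_3$. Let $u_0$ maximise $u^\top\widehat\Sigma_1u$ over $\cV$. Under the alternative, \eqref{eq:hw} and a union bound give $\langle u_0,v\rangle\ge0.7$ with high probability, after replacing $v$ by $-v$ if necessary.

Let $\widehat v\in\cV$ carry the signs of the $k$ entries of largest modulus of $y=(\widehat\Sigma_2-I)u_0$. Given $u_0$, the mean of $y$ is $\theta\langle u_0,v\rangle v$. Call a coordinate bad if its error exceeds $a/(4\sqrt k)$, and let $Z$ be the number of bad coordinates. By \eqref{eq:hw}, $EZ\le2p\exp(-cTa^2/k)$, which is an arbitrarily small multiple of $g$ for large $\Lambda$. Good coordinates of $K$ have the right sign and exceed in modulus all good coordinates outside $K$. Hence $\|\widehat v-v\|^2\le6Z/k$.

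With high probability, then, \eqref{eq:tol} holds with $\widehat v$ in place of $v$. Apply the test of (i) with direction $\widehat v$ to the third part of the sample. Its analysis used no restriction on $g$, and its level holds conditionally on $\widehat v$.
\end{proof}

At $g=1$, part (i) gives exactly the orders $k/\sqrt T$ and $km^{1/4}/\sqrt T$ of the two conjectures. The growth condition $km^{5/2}\log(eT)/T\to0$ of the switching conjecture is weakened to $T\ge Ckm$.

\section{Open problems}

Outside the range of Theorem~\ref{thm:main}, the bounds of Theorem~\ref{thm:all} differ by a factor of at most $\sqrt{\log k\log p}$. In particular, we have not determined the logarithm for $\dbar=k-2$ and $p\ge k^2$. With a free residual, the case of $m$ superpolynomial in $k$ is also open.

Our lower bounds remain valid for larger spectral classes, but our tests use spectra that are constant on known bands. Variation within bands and unknown band locations need further work. Finally, all nulls considered here have rank zero. It remains to determine how \eqref{eq:main} changes near $\dbar=k$ when the null contains latent directions whose supports overlap that of the spike.

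\end{document}
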